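# Discretizing Continuous Dictionaries - Just Round and Repeat

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tang, Bhaskar and Recht proved that, when atomic norm minimization is restricted to finer and finer grids, the primal solutions, dual solutions and optimal values converge to those of the continuous problem. Their proof reaches the primal problem through the dual one and two strong duality theorems. We give a proof that uses no duality theorem. It rests on one identity, which expands the error of rounding an atom to the grid in a fixed basis of atoms. The triangle inequality applied to this identity handles the dual problems, and a geometric series handles the primal problems, with or without noise. The atoms need only be continuous, and the objectives need not be convex.**

## I. Introduction

Signals in spectral estimation, radar and microscopy are often short sums of atoms that depend on a continuous parameter. Atomic norm minimization [2] is a convex method for recovering them, and in practice it is commonly solved on a finite grid of parameters.

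The main result of Tang, Bhaskar and Recht [1, Theorems 1 and 2] justifies this practice by showing that the dual and primal grid problems converge as the grid is refined. Their proof first moves a basis of atoms onto the grid to bound the dual solutions, and shows that limits of these solutions are feasible and optimal. It then transfers the convergence of values to the primal side, using strong duality for the grid problems and for semi-infinite programs [3]. Weak* compactness finishes the argument.

Later proofs, to our knowledge, either keep duality or treat special cases. Flinth, de Gournay and Weiss [4, Theorem 3.1] consider nested adaptive grids. They pass to the limit in both primal and dual solutions and use strong duality on each grid. For the LASSO there is a direct proof by Γ-convergence, as in Duval and Peyré [5]; see [6] for related spline problems. In that case it suffices to round a measure to the grid. Rounding alone does not prove the noise-free half of the theorem, because the rounded measure generally violates the equality constraint.

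We remove this obstacle by rounding repeatedly. The measurement error left by one rounding is itself the measurement of a much smaller measure, which can be rounded in turn. The roundings add up to a grid measure with *exactly* the original measurements and almost the original norm. This step replaces the dual convergence theorem and both strong duality theorems in the primal proof, and it treats the noise-free and noisy cases together.

The device is classical. It is the successive approximation used in the open mapping theorem and in ε-net arguments [7], [8]. Representing functionals by point evaluations with controlled weights is also the theme of norming sets [9]. For sinusoids on uniform grids, the resulting comparison of atomic norms is due to Bhaskar, Tang and Recht [10], and was extended to missing data by Yang and Xie [11]. Our contribution is to turn this device into a short proof of the general theorem. For completeness we also prove the corollaries and rates of [1]. The ideas behind the rates are those of Still [12] and of [4, Lemma 3.5].

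Section II defines the problems. Section III contains the theorems and their proofs. Section IV works through an example, and Section V concludes.

## II. Model and Problem Setup

Let $\mathbb F=\mathbb R$ or $\mathbb C$. We are given atoms $a(\omega)\in\mathbb F^p$ indexed by $\omega\in\Omega\subset\mathbb R^d$, a sensing matrix $\Phi\in\mathbb F^{n\times p}$, and data $y\in\mathbb F^n$. For a finite $\mathbb F$-valued Borel measure $\mu$ on $\Omega$, write $\|\mu\|=|\mu|(\Omega)$ for its total variation norm. Put

$$b(\omega)=\Phi a(\omega),\qquad K\mu=\int_\Omega b\,d\mu .$$

The *primal problem* is

$$\underset{\mu}{\text{minimize}}\quad J(\mu):=L(K\mu)+\tau\|\mu\|, \tag{1}$$

where $\tau>0$ and $L:\mathbb F^n\to[0,\infty]$ is lower semicontinuous and not identically $\infty$. The two cases in [1] are:

1) Basis Pursuit: $\tau=1$, $L(y)=0$, and $L(u)=\infty$ for $u\ne y$;
2) LASSO: $L(u)=\frac12\|y-u\|_2^2$.

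With $\langle z,u\rangle=u^*z$, the *dual problem* is

$$\underset{z\in\mathbb F^n}{\text{maximize}}\quad f(z)\quad\text{subject to}\quad N(z):=\sup_{\omega\in\Omega}|\langle z,b(\omega)\rangle|\le1, \tag{2}$$

where $f:\mathbb F^n\to\mathbb R$ is any continuous function. Basis Pursuit corresponds to $f(z)=\operatorname{Re}\langle z,y\rangle$, and the LASSO to

$$f(z)=\tfrac12\left(\|y\|_2^2-\|y-\tau z\|_2^2\right). \tag{3}$$

We keep the names "primal" and "dual", but never use any relation between (1) and (2).

## III. Convergence Results

We work under two assumptions.

A1: The set $\Omega$ is compact and $a$ is continuous.

A2: There are $\xi_1,\dots,\xi_n\in\Omega$ for which $B=[b(\xi_1),\dots,b(\xi_n)]$ is invertible.

These are the assumptions of [1], except that A1 does not ask for differentiability.

Measures $\mu_m$ converge to $\mu$ *in distribution*, or weak*, if $\int h\,d\mu_m\to\int h\,d\mu$ for all continuous $h$ on $\Omega$. As in [1], we use two textbook consequences of the Riesz and Banach–Alaoglu theorems [7]. A norm-bounded sequence of measures on a compact metric space has a weak* convergent subsequence, and a weak* limit satisfies $\|\mu\|\le\liminf\|\mu_m\|$.

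### A. Discretization

Let $\Omega_m\subset\Omega$ be finite grids, not necessarily nested, with

$$\rho_m:=\max_{\omega\in\Omega}\operatorname{dist}(\omega,\Omega_m)\to0 .$$

The *grid problems* are (1) and (2) with $\Omega_m$ in place of $\Omega$. On the grid, $\|\mu\|$ is the $\ell_1$ norm of the weights of $\mu$. We write $v_{\rm p}(\cdot)$ and $v_{\rm d}(\cdot)$ for the primal and dual optimal values, and $S_{\rm p}(\cdot)$ and $S_{\rm d}(\cdot)$ for the solution sets. The feasible sets of (2) and of its grid version are $F$ and $F_m$.

Let $\pi_m(\omega)$ be the grid point nearest to $\omega$. Ties are broken by a fixed ordering of $\Omega_m$, so $\pi_m$ is Borel. Expand the rounding error in the basis given by A2:

$$\boxed{\,b(\omega)=b(\pi_m(\omega))+\sum_{i=1}^n e_i^m(\omega)\,b(\xi_i)\,} \tag{4}$$

where $e^m(\omega)=B^{-1}\big(b(\omega)-b(\pi_m(\omega))\big)$. Since $b$ is uniformly continuous,

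$$\varepsilon_m:=\sup_{\omega\in\Omega}\|e^m(\omega)\|_1\to0 .$$

After discarding finitely many $m$, we may assume $\varepsilon_m\le\frac12$.

**Proposition 1:** Under A1 and A2:

1) $(1-\varepsilon_m)F_m\subset F\subset F_m$;
2) for every measure $\mu$ on $\Omega$ there is a measure $\nu$ on $\Omega_m$ with $K\nu=K\mu$ and $(1-\varepsilon_m)\|\nu\|\le\|\mu\|$.

*Proof:* 1) Pairing (4) with $z\in F_m$ gives $N(z)\le1+\varepsilon_mN(z)$, which is the first inclusion. The second holds because $\Omega_m\subset\Omega$.

2) Start from $\mu_0=\mu$, and define the rounding and the remainder of $\mu_k$ by

$$\nu_k=\sum_{\omega\in\Omega_m}\mu_k\big(\pi_m^{-1}\{\omega\}\big)\,\delta_\omega,\qquad \mu_{k+1}=\sum_{i=1}^n\Big(\int e_i^m\,d\mu_k\Big)\delta_{\xi_i}.$$

By the triangle inequality, $\|\nu_k\|\le\|\mu_k\|\le\varepsilon_m^k\|\mu\|$. Hence $\nu=\sum_{k\ge0}\nu_k$ converges and has norm at most $\|\mu\|/(1-\varepsilon_m)$. Integrating (4) against $\mu_k$ gives $K\nu_k=K\mu_k-K\mu_{k+1}$, which telescopes to $K\nu=K\mu$. ∎

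### B. Convergence of the Dual Solutions

**Theorem 1:** Under A1 and A2, $v_{\rm d}(\Omega_m)\to v_{\rm d}(\Omega)$, and $\operatorname{dist}(\hat z_m,S_{\rm d}(\Omega))\to0$ for every choice of $\hat z_m\in S_{\rm d}(\Omega_m)$.

*Proof:* By A2, $N$ is a norm. So $F$ and the closed sets $F_m\subset2F$ are compact, and all maxima are attained. The points $w_m=(1-\varepsilon_m)\hat z_m$ lie in $F$, and $\hat z_m-w_m\to0$. Since $f$ is uniformly continuous on $2F$,

$$f(w_m)\le v_{\rm d}(\Omega)\le v_{\rm d}(\Omega_m)=f(\hat z_m)=f(w_m)+o(1).$$

Thus $v_{\rm d}(\Omega_m)$ and $f(w_m)$ both tend to $v_{\rm d}(\Omega)$. Every cluster point of the bounded sequence $\hat z_m$ is one of $w_m$, and so lies in $S_{\rm d}(\Omega)$. ∎

### C. Convergence of the Primal Solutions

The primal theorem needs only the second part of Proposition 1.

**Theorem 2:** Under A1 and A2,

$$(1-\varepsilon_m)\,v_{\rm p}(\Omega_m)\le v_{\rm p}(\Omega)\le v_{\rm p}(\Omega_m), \tag{5}$$

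so $v_{\rm p}(\Omega_m)\to v_{\rm p}(\Omega)$. Every sequence $\hat\mu_m\in S_{\rm p}(\Omega_m)$ has a subsequence that converges in distribution, and the limit of every such subsequence belongs to $S_{\rm p}(\Omega)$.

*Proof:* For any $\mu$, the grid measure $\nu$ of Proposition 1 satisfies $(1-\varepsilon_m)J(\nu)\le J(\mu)$, because $L(K\nu)=L(K\mu)\ge0$. This gives the first inequality in (5). The second holds because $\Omega_m\subset\Omega$.

By A2, $K$ is onto, so $v_{\rm p}(\Omega)<\infty$. The bound $\tau\|\hat\mu_m\|\le v_{\rm p}(\Omega_m)\le2v_{\rm p}(\Omega)$ therefore yields a convergent subsequence. If $\hat\mu_{m_l}\to\hat\mu$ is any such subsequence, then $K\hat\mu_{m_l}\to K\hat\mu$ because $b$ is continuous. Lower semicontinuity of $L$ and of the norm gives

$$J(\hat\mu)\le\liminf_l J(\hat\mu_{m_l})=v_{\rm p}(\Omega). \qquad ∎$$

This completes the proof of the main result of [1]. The sets $S_{\rm p}(\Omega_m)$ are nonempty, since each grid problem minimizes a coercive lower semicontinuous function of finitely many variables. Theorem 2 also holds without A2 whenever $v_{\rm p}(\Omega)<\infty$: take the $b(\xi_i)$ in (4) to be a basis of the span of $b(\Omega)$.

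The two corollaries in [1] follow. The first locates the mass of the grid solutions.

**Corollary 1:** Suppose $\hat\mu=\sum_{j=1}^kc_j\delta_{\hat\omega_j}$ is the only solution of (1), and let $B_j$ be disjoint open balls of $\Omega$ centered at the $\hat\omega_j$. Then $\hat\mu_m\to\hat\mu$ in distribution, and

$$\hat\mu_m(B_j)\to c_j,\qquad|\hat\mu_m|(B_j)\to|c_j|,\qquad|\hat\mu_m|\big(\Omega\setminus\textstyle\bigcup_jB_j\big)\to0 .$$

*Proof:* By Theorem 2, every subsequence has a further subsequence converging to $\hat\mu$, so $\hat\mu_m\to\hat\mu$. Since $J(\hat\mu_m)\to J(\hat\mu)$ and $\liminf L(K\hat\mu_m)\ge L(K\hat\mu)$, we have $\limsup\|\hat\mu_m\|\le\sum_j|c_j|$.

Choose continuous $h_j:\Omega\to[0,1]$ that vanish outside $B_j$ and equal $1$ at $\hat\omega_j$. Then $t_j^m:=\int h_j\,d\hat\mu_m\to c_j$, so the nonnegative numbers

$$\gamma_m:=\|\hat\mu_m\|-\sum_j|t_j^m|$$

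tend to $0$. Now $\gamma_m$ is the sum of the nonnegative terms $|\hat\mu_m|(B_j)-|t_j^m|$ and $|\hat\mu_m|(\Omega\setminus\bigcup_jB_j)$. This proves the last two limits. The first follows from

$$|\hat\mu_m(B_j)-t_j^m|\le\int_{B_j}(1-h_j)\,d|\hat\mu_m|\le|\hat\mu_m|(B_j)-|t_j^m|\le\gamma_m. \qquad ∎$$

The second corollary concerns the signals. Recall that the atomic norm $\|x\|_{\mathcal A}$ is the infimum of $\sum_j|c_j|$ over finite expansions $x=\sum_jc_ja(\omega_j)$.

**Corollary 2:** The sequence $\hat x_m=\int a\,d\hat\mu_m$ is bounded. Each of its cluster points $\hat x$ equals $\int a\,d\hat\mu$ for some $\hat\mu\in S_{\rm p}(\Omega)$. Moreover, $\hat x$ minimizes $G(x):=L(\Phi x)+\tau\|x\|_{\mathcal A}$, and the minimum is $v_{\rm p}(\Omega)$.

*Proof:* The measures $\hat\mu_m$ are bounded, hence so are the $\hat x_m$. Given a subsequence converging to $\hat x$, pass to a further one along which $\hat\mu_m\to\hat\mu\in S_{\rm p}(\Omega)$. Then $\hat x=\int a\,d\hat\mu$.

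By the definition of the atomic norm, $G\ge v_{\rm p}(\Omega)$ everywhere and $G(\hat x_m)\le v_{\rm p}(\Omega_m)$. The atomic norm is continuous on the finite-dimensional span of the atoms, so $G$ is lower semicontinuous there. Hence $G(\hat x)=v_{\rm p}(\Omega)$. ∎

### D. Rates of Convergence

We now take the LASSO objective (3). It is strictly concave, so the dual solutions $\hat z$ and $\hat z_m$ are unique. Distances are Euclidean, and smoothness of $a$ means smoothness on a neighborhood of $\Omega$. The faster rate requires the two boundary assumptions of [1].

A3: $\Omega=\{\omega\in\mathbb R^d:q_i(\omega)\le0,\ i\in I\}$ for finitely many $C^2$ functions $q_i$. At each $\omega\in\Omega$, the gradients of those $q_i$ that vanish at $\omega$ are linearly independent.

For $T\subset I$, define the face $\Omega^T=\{\omega\in\Omega:q_i(\omega)=0\text{ for all }i\in T\}$.

A4: For every $T$, each point of $\Omega^T$ is within distance $\rho_m$ of a point of $\Omega_m\cap\Omega^T$.

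**Theorem 3:** Assume A1 and A2. If $a$ is $C^1$, then

$$0\le v_{\rm d}(\Omega_m)-v_{\rm d}(\Omega)=O(\rho_m),\qquad\|\hat z_m-\hat z\|_2=O(\rho_m^{1/2}).$$

If $a$ is $C^2$ and A3 and A4 hold, these bounds improve to $O(\rho_m^2)$ and $O(\rho_m)$, respectively.

This implies [1, Theorem 3], which states the same rates for the solutions and weaker ones for the values.

*Proof:* We first show that if $0\le\eta\le1$ and $(1-\eta)\hat z_m\in F$, then

$$\tau^2\|\hat z_m-\hat z\|_2^2\le2\big(v_{\rm d}(\Omega_m)-v_{\rm d}(\Omega)\big)\le\eta\|y\|_2^2. \tag{6}$$

For the left inequality, expand the quadratic $f$ about $\hat z_m$ and evaluate at $\hat z$. The linear term is nonpositive, because $\hat z_m$ maximizes $f$ on the convex set $F_m$, which contains $\hat z$. For the right inequality, concavity and $f(0)=0$ give

$$v_{\rm d}(\Omega)\ge f((1-\eta)\hat z_m)\ge(1-\eta)v_{\rm d}(\Omega_m),$$

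and $v_{\rm d}(\Omega_m)\le\frac12\|y\|_2^2$ by (3).

Fix a compact neighborhood $U$ of $\Omega$ inside the open set where the given functions are smooth. For large $m$, it contains every segment of length at most $\rho_m$ that starts in $\Omega$. If $a$ is $C^1$, the mean value inequality gives $\varepsilon_m=O(\rho_m)$. By Proposition 1 we may take $\eta=\varepsilon_m$ in (6), which proves the first claim.

For the second claim, choose $\bar\omega\in\Omega$ and $s\in\mathbb F$ with $|s|=1$ such that $g(\omega)=\operatorname{Re}\langle s\hat z_m,b(\omega)\rangle$ satisfies $g(\bar\omega)=N(\hat z_m)$. Then $\bar\omega$ maximizes $g$ on $\Omega$. Let $T=\{i:q_i(\bar\omega)=0\}$. By A3 and the Lagrange multiplier rule, there are real $\lambda_i$ for which

$$\ell=g-\sum_{i\in T}\lambda_iq_i\quad\text{satisfies}\quad\nabla\ell(\bar\omega)=0 .$$

Since $\hat z_m\in2F$, the first two derivatives of $g$ are bounded on $U$, uniformly in $m$. The $\lambda_i$ are also uniformly bounded. Indeed, for each of the finitely many nonempty $T$, the least singular value of $[\nabla q_i]_{i\in T}$ is continuous and positive on the compact set $\Omega^T$. Hence the Hessian of $\ell$ is bounded on $U$, uniformly in $m$.

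By A4, pick $\omega'\in\Omega_m\cap\Omega^T$ within $\rho_m$ of $\bar\omega$. As $\ell=g$ on $\Omega^T$, Taylor's theorem gives

$$N(\hat z_m)=\ell(\bar\omega)\le\ell(\omega')+C\rho_m^2=g(\omega')+C\rho_m^2\le1+C\rho_m^2,$$

with $C$ independent of $m$. So (6) applies with $\eta=C\rho_m^2$ for large $m$. ∎

## IV. A Worked Example

A scalar problem shows why one rounding is not enough, and that (5) is sharp. Let $\mathbb F=\mathbb R$, $\Omega=[0,1]$, $b(\omega)=\omega$ and $\xi_1=1$. Take the midpoint grid $\Omega_m=\{(2j-1)/(2m):1\le j\le m\}$, so that $\varepsilon_m=\rho_m=1/(2m)$.

For Basis Pursuit with $y=1$, the solution is $\delta_1$ and the value is $1$. Rounding once gives $\delta_{1-\rho_m}$, which is infeasible for every $m$. The remainder in Proposition 1 is $\rho_m\delta_1$, and repeating gives

$$\nu=(1+\rho_m+\rho_m^2+\cdots)\,\delta_{1-\rho_m}=\frac{\delta_{1-\rho_m}}{1-\rho_m}.$$

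This measure is optimal on the grid, since $1-\rho_m$ is the largest grid point. The first inequality in (5) is therefore an equality.

For the LASSO with $y=2$ and $\tau=1$, we have $f(z)=2z-z^2/2$, $\hat z=1$ and $\hat z_m=1/(1-\rho_m)$. Thus $v_{\rm d}(\Omega_m)-v_{\rm d}(\Omega)=\rho_m+O(\rho_m^2)$. The grid misses the endpoints, so the quadratic rate in Theorem 3 can fail without A4.

## V. Conclusions

The convergence theorem of Tang, Bhaskar and Recht follows from the single expansion (4). Pairing it with a dual vector shows that shrinking by $1-\varepsilon_m$ restores dual feasibility. Iterating it shows that a fine grid reproduces the measurements of any measure exactly, at a cost of at most a factor $1/(1-\varepsilon_m)$ in norm. Given these two facts, only the usual compactness argument for the existence of optimizers remains. Duality theory, convexity and differentiability play no part in the convergence theorem.

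## References

[1] G. Tang, B. N. Bhaskar, and B. Recht, "Sparse recovery over continuous dictionaries - just discretize," in *Proc. Asilomar Conf. Signals, Systems and Computers*, 2013.

[2] V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, no. 6, pp. 805–849, 2012.

[3] A. Shapiro, "Semi-infinite programming, duality, discretization and optimality conditions," *Optimization*, vol. 58, no. 2, pp. 133–161, 2009.

[4] A. Flinth, F. de Gournay, and P. Weiss, "On the linear convergence rates of exchange and continuous methods for total variation minimization," *Math. Program.*, vol. 190, pp. 221–257, 2021. Numbering follows arXiv:1906.09919.

[5] V. Duval and G. Peyré, "Sparse spikes deconvolution on thin grids," arXiv:1503.08577, 2015.

[6] V. Guillemet, J. Fageot, and M. Unser, "Convergence analysis of the discretization of continuous-domain inverse problems," *Inverse Problems*, vol. 41, 045008, 2025.

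[7] G. B. Folland, *Real Analysis: Modern Techniques and Their Applications*, 2nd ed. Wiley, 1999.

[8] V. D. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*, Lecture Notes in Mathematics, vol. 1200. Springer, 1986.

[9] K. Jetter, J. Stöckler, and J. D. Ward, "Error estimates for scattered data interpolation on spheres," *Math. Comp.*, vol. 68, pp. 733–747, 1999.

[10] B. N. Bhaskar, G. Tang, and B. Recht, "Atomic norm denoising with applications to line spectral estimation," *IEEE Trans. Signal Process.*, vol. 61, no. 23, pp. 5987–5999, 2013.

[11] Z. Yang and L. Xie, "On gridless sparse methods for line spectral estimation from complete and incomplete data," *IEEE Trans. Signal Process.*, vol. 63, 2015. arXiv:1407.2490.

[12] G. Still, "Discretization in semi-infinite programming: the rate of convergence," *Math. Program.*, vol. 91, no. 1, pp. 53–69, 2001.
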